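# A local transfer principle from smooth equations to subregular variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have a Hölder continuous derivative of order $m\ge1$, let $F$ have closed graph, and let $f+F$ be metrically subregular at a solution of $0\in f(x)+F(x)$. We transfer deterministic local methods for equations to this inclusion with no extra evaluation of $f$, apart from one initial linearization. In Banach spaces, every iteration with a bounded number of evaluations and uniform order $p>1$ yields an iteration of order $p$, under the same smoothness. In $\mathbb R^n$, consider a method with arbitrary memory that uses Hermite data, or whose evaluation points converge uniformly R-linearly. It can be run so that it solves exactly a regular smooth equation whose zero solves the inclusion, with an arbitrarily small loss of smoothness. These two results do not count computations with $F$. Under the Aubin property, we also give versions based on linearized inclusions and on kernel interpolation.

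**Key words and phrases.** Set-valued mappings, metric subregularity, pseudo-Lipschitz property, order of convergence, Hölder condition.

**Mathematics Subject Classification.** 47H04, 49J53, 65J15, 65K10.

## 1. Introduction

For the variational inclusion

$$0\in f(x)+F(x),\tag{1}$$

Jean-Alexis and Pietrus [14] analysed the Hummel–Seebeck type iteration

$$0\in f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

They obtained the order $2+\alpha$ when $\nabla^2f$ is $\alpha$-Hölder and $(f+F)^{-1}$ is pseudo-Lipschitz. This is the order known for $F=0$. Similar extensions exist for Newton's method [10], for multipoint formulas [8], for Broyden's method [1] and for Halley's method [15].

Each extension has needed its own proof. The analysis of a fast method for equations usually relies on the smoothness of $f^{-1}$, whereas $(f+F)^{-1}$ is in general nonsmooth and multivalued. Iteration (2) suggests a way around this obstacle: the cancellations that produce the order take place in a model of $f$, before $F$ is involved.

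We show that such a transfer is possible in great generality. A *simulator* is placed between the inclusion and a method designed for equations. Whenever the method requests an evaluation, the simulator performs it on $f$ and returns a modified answer. The answers turn out to be the exact data of one smooth equation, whose zero solves (1). Thus convergence theorems for equations apply as they stand.

Perturbations that earlier evaluations cannot detect are a classical tool for proving order barriers; see Brent, Winograd and Wolfe [5] and Woźniakowski [16]. Here they serve to construct methods. We also use the error functions of optimal recovery [13] and, in Theorem 2.3, the idea of a martingale transform [7]. Reductions from constrained to unconstrained problems are known in online learning [9] and for certain first-order convex methods [4]. We know of none for orders of convergence. Our results are local. Far from a solution, known constraints can destroy the benefit of higher smoothness [17].

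Throughout, $X$ and $Y$ are real Banach spaces, $\mathbb B$ is the closed unit ball of $X$, and $e(C,A)=\sup_{x\in C}\operatorname{dist}(x,A)$. A point $z'$ of a closed set $C$ is *almost nearest* to $z$ if $\|z'-z\|\le2\operatorname{dist}(z,C)$.

Fix $s=m+\alpha$, with $m\ge1$ an integer and $0<\alpha\le1$, and put $\gamma=\min\{s,2\}$. For a map $u$ on $\mathbb B$, let $\|u\|_s$ be the largest of the numbers $\sup\|\nabla^ju\|$, $0\le j\le m$, and the $\alpha$-Hölder constant of $\nabla^mu$. The norm $\|u\|_\sigma$, for $m<\sigma\le s$, is defined likewise.

We assume that $F:X\to2^Y$ has closed graph, that $f:X\to Y$ is continuous, and that $\nabla^mf$ exists and is $\alpha$-Hölder near a solution $x^*$. Let $S$ be the solution set. The map $f+F$ is *metrically subregular* if, for some $M>0$,

$$\operatorname{dist}(x,S)\le M\operatorname{dist}\big(0,f(x)+F(x)\big)\quad\text{for }x\text{ near }x^*.\tag{3}$$

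This is weaker than Aubin's *pseudo-Lipschitz* property [3], which asks for neighborhoods $U$ of $x^*$ and $V$ of $0$ with

$$e\big((f+F)^{-1}(y)\cap U,(f+F)^{-1}(y')\big)\le M\|y-y'\|,\qquad y,y'\in V.\tag{4}$$

**Methods.** An *evaluation* is any family of functionals, each of the form $u\mapsto\nabla^ju(\xi)(h_1,\dots,h_j)$ with $0\le j\le m$ and $\xi\in\mathbb B$, or an integral of such a functional along a segment. Values, full derivatives and integral divided differences are examples. An evaluation is *Hermite* if it returns $u(\xi),\dots,\nabla^ju(\xi)$ for some $\xi$ and $j$.

For $0<\eta\le1/2$, put

$$\mathcal E_\sigma(\eta)=\{\phi:\mathbb B\to X:\ \|\phi-\mathrm{id}\|_\sigma\le\eta\}.$$

Each such $\phi$ has a unique zero $\zeta(\phi)$. A *method on* $\mathcal E_\sigma(\eta)$ is a deterministic rule that chooses evaluations of $\phi$, and produces iterates, from the answers received so far.

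**Normalization.** Given a center $x$, a radius $r>0$ and a continuous affine map $a$, put

$$g(z)=\frac Mr(f-a)(x+rz),\qquad P(z)=\frac Mr(a+F)(x+rz),\tag{5}$$

and let $G=g+P$ and $\Sigma=G^{-1}(0)$. Then $S=x+r\Sigma$, and an evaluation of $g$ amounts to one evaluation of $f$ of the same kind. We shall use the conditions

$$\|g\|_s\le\delta,\tag{6}$$

$$\operatorname{dist}(0,\Sigma)\le\delta,\qquad\operatorname{dist}(z,\Sigma)\le\operatorname{dist}(0,G(z))\quad(z\in\mathbb B),\tag{7}$$

$$e\big(G^{-1}(y)\cap\mathbb B,G^{-1}(y')\big)\le\|y-y'\|\quad(\|y\|,\|y'\|\le1).\tag{8}$$

Locally, these are no restriction. Let $0<\delta\le1$ and $\|x-x^*\|\le\delta r$. For small $r$, (3) gives (7), and (4) gives (8). If $a$ is the linearization $a^*$ of $f$ at $x^*$, then $\|g\|_s=O(r^{\gamma-1})$. Hence (6) holds for a small fixed $r$ and every $a$ close enough to $a^*$. The linearization at a starting point close enough to $x^*$ will do. The data $M,r,a$ are fixed once and for all.

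A *simulator* is a deterministic rule that knows $P$, performs on $g$ each evaluation requested by the method, and then returns an answer. It has no other access to $g$. A *shadow* of a run is a map $\phi:\mathbb B\to X$ such that

- every answer is the exact result of the requested evaluation on $\phi$;
- $\phi$ vanishes at a point of $\Sigma$.

## 2. Main results

The first theorem concerns a whole run, which may be infinite and may use unlimited memory.

**Theorem 2.1.** *Let $X=\mathbb R^n$ and $m<\sigma<s$. Consider a method on $\mathcal E_\sigma(\eta)$ whose $k$-th evaluation involves a single point $\xi_k$. Assume one of the following:*

*(i) all its evaluations are Hermite;*

*(ii) there are $\Gamma>0$ and $0<\theta<1$ such that $\|\xi_k-\zeta(\phi)\|\le\Gamma\theta^k$ for all $k$ and all $\phi\in\mathcal E_\sigma(\eta)$.*

*Then there exist $\delta>0$ and a simulator such that, for every inclusion satisfying (6) and (7), the run has a shadow in $\mathcal E_\sigma(\eta)$.*

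Example 2.8 shows that this fails in infinite dimension. Orders of convergence, however, transfer in every Banach space and without loss of smoothness.

**Theorem 2.2.** *Consider a method on $\mathcal E_s(\eta)$ that makes at most $N$ evaluations and returns a point $\hat z$ such that, for some $p>1$ and $C>0$,*

$$\|\hat z-\zeta(\phi)\|\le C\|\zeta(\phi)\|^p\quad\text{for all }\phi\in\mathcal E_s(\eta).\tag{9}$$

*Given a simulator, define $x_{j+1}=x_j+r\hat z$, where $\hat z$ is the output for (5) with center $x_j$.*

*(a) Assume (3). There is a simulator such that, for $r$ small, $a$ close enough to $a^*$ and $x_0$ close enough to $x^*$, the sequence $(x_j)$ converges to a solution $\bar x$ of (1) and, for some $c>0$,*

$$\|x_{j+1}-\bar x\|\le c\|x_j-\bar x\|^p.$$

*(b) Assume (4), and suppose that the first evaluation includes the value at $0$. Then the simulator in (a) can be chosen to use $F$ only through almost nearest solutions of linearized inclusions, at most $N\lceil\log_\gamma p\rceil$ of them per iteration.*

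These simulators select interpolating functions, and we make no claim about the arithmetic cost of doing so. For Hilbert norms the selection is explicit, and almost nothing is lost even in the constants.

Let $H$ be a Hilbert space of real functions on $\mathbb B$ whose norm dominates the supremum and the Lipschitz constant. For a map $u$ with values in a Hilbert space, put $\|u\|_H^2=\sum_j\|\langle u,e_j\rangle\|_H^2$, where $(e_j)$ is an orthonormal basis. In $\mathbb R^n$, one may take a Sobolev space of order greater than $1+n/2$, or the polynomials of a given degree, with suitably scaled norms.

**Theorem 2.3.** *Let $X$ and $Y$ be Hilbert spaces, and let the requested functionals be continuous on $H$. Assume (7), (8) and $\|g\|_H\le\delta\le1/16$. There is a simulator for which every run has a shadow $\phi=\mathrm{id}-z_0-\psi$ with*

$$\|z_0\|\le3\delta,\qquad\|\psi\|_H\le(1+8\delta)\|g\|_H.$$

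*It first solves $0\in P(z)$. For each evaluation it then computes the interpolant $g_k$ of least norm, one solution of $0\in g_k(z)+P(z)$, and one operator of rank at most one.*

Here are three consequences.

1. For small $\eta$, each equation in $\mathcal E_s(\eta)$ satisfies (6) and (7) with $g=2(\phi-\mathrm{id})$ and $P=2\,\mathrm{id}$. So, for any prescribed finite budget of evaluations, the attainable uniform orders $p>1$ are the same for equations and for subregular inclusions.

2. Let $X=\mathbb R^n$ and $s=2+\alpha$, as in [14], and assume only (3). For small $\eta$, Theorem 2.1(i) applies to Broyden's method with initial matrix $I$. By [6] and [12], one value of $f$ per step then gives Q-superlinear convergence and $\|x_{k+2n}-\bar x\|\le c\|x_k-\bar x\|^2$. The solution need not be isolated.

3. Let $s=4$ and assume (4). Jarratt's method [2] yields an iteration of order four in Banach spaces. A step uses one value, two first derivatives and at most four linearized inclusions.

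We now describe the simulator used for Theorems 2.1 and 2.2(a), and establish two lemmas about it. Let $m<\sigma\le s$ and $\delta\le1/64$, and assume (6) and (7).

Let $V_k$ be the space of real $C^m$ functions on $\mathbb B$ annihilated by the first $k$ evaluations. Put

$$\rho_k(z)=\sup\{|v(z)|:v\in V_k,\ \|v\|_s\le1\},$$

and define $\rho_k'$ in the same way with $\|\cdot\|_\sigma$. Both functions are $1$-Lipschitz. Moreover $\rho_0=1$, and $\rho_k'\ge\rho_k/2$ because $\|v\|_\sigma\le2\|v\|_s$.

For $u:\mathbb B\to Y$, write $\Sigma(u)=\{z\in\mathbb B:0\in u(z)+P(z)\}$. Let $\Sigma_k$ be the closure of the union of the sets $\Sigma(u)$, over all $u$ with $\|u\|_s\le\delta$ that agree with $g$ on the first $k$ evaluations. The simulator knows $\Sigma_k$ after $k$ evaluations, and $\Sigma_k\supset\Sigma\cap\mathbb B$.

If $z\in\Sigma(u)$ for such a $u$, then $(g-u)(z)\in G(z)$. Also, the composition of $g-u$ with any continuous linear form lies in $V_k$. So (7), the Hahn–Banach theorem and continuity give

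$$\operatorname{dist}(z,\Sigma)\le2\delta\rho_k(z)\qquad(z\in\Sigma_k).\tag{10}$$

The simulator keeps a point $z_i$, a level $\lambda_i$ and a map $\phi_i$ with $\phi_i(z_i)=0$. Initially, $z_0\in\Sigma_0$ is almost nearest to $0$, $\lambda_0=1$ and $\phi_0=\mathrm{id}-z_0$. It treats the $k$-th evaluation as follows.

- If $\rho_k(z_i)\ge\lambda_i/4$, it answers with the data of $\phi_i$.
- Otherwise it makes *move $i$*, and we write $k_i=k$. It takes $z_{i+1}\in\Sigma_k$ almost nearest to $z_i$ and sets $\lambda_{i+1}=\rho_k(z_{i+1})$. It chooses $v_i\in V_{k-1}$ with $\|v_i\|_\sigma\le1$ and $v_i(z_{i+1})\ge\rho'_{k-1}(z_{i+1})/2$. It then answers with the data of

$$\phi_{i+1}=\phi_i-\frac{v_i(\cdot)}{v_i(z_{i+1})}\,\phi_i(z_{i+1}).\tag{11}$$

Since $v_i\in V_{k-1}$, the map $\phi_{i+1}$ reproduces all earlier answers.

**Lemma 2.4.** *As long as the preceding maps belong to $\mathcal E_\sigma(\eta)$, each move is well defined and the following hold.*

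*(a) $\|z_{i+1}-z_i\|\le2\operatorname{dist}(z_i,\Sigma)\le4\delta\lambda_i$ and $\lambda_{i+1}\le\lambda_i/3$.*

*(b) For $l>i$, we have $\|z_l-z_i\|\le\lambda_i/8$ and $\rho_{k_i-1}(z_l)\ge\lambda_i/8$.*

*(c) $\|\phi_{i+1}-\phi_i\|_\sigma\le16\delta\kappa_i$, where $\kappa_i:=\lambda_i/\rho'_{k_i-1}(z_{i+1})\le16$.*

*(d) Suppose that $\phi_I$ is the last map of the run, and that either the run is finite or $X=\mathbb R^n$. Then there is a shadow $\phi$ with $\|\phi-\phi_I\|_\sigma\le256\delta$.*

*Proof.* We prove (a) together with $\|z_i\|\le8\delta$, by induction from $\|z_0\|\le2\delta$. By (10), $\operatorname{dist}(z_i,\Sigma)\le2\delta\lambda_i$. This distance is therefore also the distance to $\Sigma\cap\mathbb B$, a subset of $\Sigma_{k_i}$. The first part of (a) follows. Since $\rho_{k_i}$ is $1$-Lipschitz,

$$\lambda_{i+1}\le\lambda_i/4+4\delta\lambda_i\le\lambda_i/3.$$

Summation gives $\|z_l-z_i\|\le6\delta\lambda_i\le\lambda_i/8$, which closes the induction.

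After the $k$-th evaluation has been treated, the current point and level always satisfy $\rho_k(z_i)\ge\lambda_i/4$. In particular $\rho_{k_i-1}(z_i)\ge\lambda_i/4$, and (b) follows.

A move occurs only if $\lambda_i>0$. Hence $\rho'_{k_i-1}(z_{i+1})\ge\lambda_i/16>0$, and (11) is well defined. As $\|\phi_i(z_{i+1})\|\le2\|z_{i+1}-z_i\|\le8\delta\lambda_i$, we obtain (c).

For (d), if $\lambda_I=0$, then $z_I\in\Sigma$ and we take $\phi=\phi_I$. Otherwise let $V_\infty=\bigcap_kV_k$, with associated function $\rho_\infty$. We have $\rho_\infty(z_I)\ge\lambda_I/4$. This is clear for a finite run. In $\mathbb R^n$ it follows from the compactness of the unit ball of $\|\cdot\|_s$ in $C^m$, where all evaluations are continuous. Take $z'\in\Sigma$ almost nearest to $z_I$. Then $\|z'-z_I\|\le4\delta\lambda_I$ and $\rho_\infty(z')\ge\lambda_I/8$. Apply (11) once more, with $z'$ and $V_\infty$, and estimate as in (c). This last correction changes no answer, so the simulator need not compute it. ∎

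The bound $\kappa_i\le16$ suffices for a bounded number of moves. An infinite run requires summability.

**Lemma 2.5.** *Under the assumptions of Theorem 2.1, there is a constant $C_0$, depending only on $n,s,\sigma$ and, in case (ii), on $\Gamma,\theta$, with the following property. If the moves $0,\dots,I-1$ occur and $\phi_0,\dots,\phi_{I-1}\in\mathcal E_\sigma(\eta)$, then $\sum_{i<I}\kappa_i\le C_0$.*

*Proof.* Below, $C$ denotes constants with the same dependence as $C_0$. Put $\bar z=z_I$ and $D=\binom{n+m}{m}$. By Lemma 2.4(b), for each $i<I$ there is $u_i\in V_{k_i-1}$ with

$$\|u_i\|_s\le1,\qquad u_i(\bar z)=\lambda_i/10.$$

Take any set of $q$ indices less than $I$. We show that $\kappa_i$ is exponentially small in $q$ for one of them.

Consider the $2^q$ subset sums of the corresponding $u_i$. Their partial derivatives of order at most $m$ at $\bar z$ give $2^q$ points of $[-q,q]^D$. By the pigeonhole principle, two of these points differ by at most $4q2^{-q/D}$ in each coordinate. Let $w=\sum_l\varepsilon_lu_l$, with $\varepsilon_l\in\{0,\pm1\}$, be the difference of the two sums. Let $i$ be the least index with $\varepsilon_i\ne0$. The spaces $V_k$ decrease and $\lambda_{l+1}\le\lambda_l/3$, so

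$$w\in V_{k_i-1},\qquad\|w\|_s\le q,\qquad|w(\bar z)|\ge\lambda_i/20.$$

Put $t=\frac14\,2^{-q/(Ds)}$. Then $\bar z+t\mathbb B\subset\mathbb B$, and Taylor's formula gives

$$\|w(\bar z+t\,\cdot)\|_s\le Cq\,t^s.\tag{12}$$

We next construct a smooth function $\chi$, equal to $1$ near $\bar z$ and supported in the interior of $\bar z+t\mathbb B$, such that

$$\chi w\in V_{k_i-1},\qquad\|\nabla^j\chi\|\le C(q/t)^j\quad(0\le j\le m+1).\tag{13}$$

In case (i), each $V_k$ is stable under multiplication by smooth functions, so a standard cutoff will do.

In case (ii), the points $\xi_k$ with $k<k_{I-1}$ are those that the method uses on $\phi_{I-1}$. Hence $\|\xi_k-z_{I-1}\|\le\Gamma\theta^k$. All but $Cq$ of the numbers $\|\xi_k-\bar z\|$ therefore lie in one interval of length $t/4$. Consequently $[t/2,t]$ contains an open interval of length $t/(Cq)$ free of these numbers. Take a radial cutoff that varies only on the middle third of this interval. It is constant near each $\xi_k$, and (13) follows.

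By (12) and (13), the compactly supported function $(\chi w)(\bar z+t\,\cdot)$ has $C^s$ norm, and hence $C^\sigma$ norm, at most $Cq^{m+2}t^s$ on $\mathbb R^n$. Scaling back gives $\|\chi w\|_\sigma\le Cq^{m+2}t^{s-\sigma}$. Thus

$$\rho'_{k_i-1}(\bar z)\ge\frac{\lambda_i}{Cq^{m+2}t^{s-\sigma}}.$$

On the other hand, $\|\bar z-z_{i+1}\|\le\lambda_i/8\le2\rho'_{k_i-1}(z_{i+1})$. Hence $\rho'_{k_i-1}(\bar z)\le3\rho'_{k_i-1}(z_{i+1})$, and

$$\kappa_i\le Cq^{m+2}\,2^{-q(s-\sigma)/(Ds)}.$$

Apply this to the indices of the $q$ largest terms among $\kappa_0,\dots,\kappa_{I-1}$. The $q$-th largest term obeys the displayed bound, which is summable in $q$. ∎

*Proof of Theorem 2.1.* Choose $\delta\le1/64$ with $(258+16C_0)\delta\le\eta$. We have $\|\phi_0-\mathrm{id}\|_\sigma\le2\delta$. By induction, Lemmas 2.4(c) and 2.5 give

$$\|\phi_I-\mathrm{id}\|_\sigma\le(2+16C_0)\delta$$

for every map that occurs. If there are finitely many moves, Lemma 2.4(d) provides a shadow in $\mathcal E_\sigma(\eta)$.

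Otherwise $\sum_i\kappa_i\le C_0$, so $(\phi_i)$ converges in $\|\cdot\|_\sigma$ to some $\phi\in\mathcal E_\sigma(\eta)$ that reproduces all the answers. By Lemma 2.4(a), $(z_i)$ converges to a point of the closed set $\Sigma$. This point is the zero of $\phi$. ∎

*Proof of Theorem 2.2(a).* Use the same simulator with $\sigma=s$ and $(2+256(N+1))\delta\le\eta$. There are at most $N$ moves. By Lemma 2.4, the run has a shadow $\phi\in\mathcal E_s(\eta)$.

Put $h=\operatorname{dist}(0,\Sigma)$. Then $\|z_0\|\le2h$. Each move, and the final correction in Lemma 2.4(d), displaces $z_i$ by at most $2(h+\|z_i\|)$. Hence $\|\zeta(\phi)\|\le3^{N+2}h$. Since $\zeta(\phi)\in\Sigma$, (9) gives

$$\|\hat z\|=O(h),\qquad\operatorname{dist}(\hat z,\Sigma)=O(h^p),\tag{14}$$

with constants independent of the center.

Write $h_j=\operatorname{dist}(x_j,S)$. As long as $\|x_j-x^*\|\le\delta r$, we thus have

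$$\|x_{j+1}-x_j\|\le c_1h_j,\qquad h_{j+1}\le c_1h_j^p$$

for some constant $c_1$. If $x_0$ is close enough to $x^*$, induction shows that $h_{j+1}\le h_j/2$ and that all iterates remain in this ball. They converge to some $\bar x\in S$, and

$$\|x_{j+1}-\bar x\|\le2c_1h_{j+1}\le2c_1^2\|x_j-\bar x\|^p.\qquad∎$$

The remaining statements use (8) through two further lemmas. The first is the fixed point argument of Dontchev and Hager [11].

**Lemma 2.6.** *Assume (8). Suppose that $g-u$ is bounded by $\mu$ and $\mu$-Lipschitz on $\mathbb B$, with $\mu\le1/4$. If $\|z\|\le1/2$, $y\in u(z)+P(z)$ and $\|y\|\le1/4$, then*

$$\operatorname{dist}(z,\Sigma(u))\le\frac{\|y\|}{1-\mu}.$$

*Proof.* Put $z^0=z$, so that $z^0\in G^{-1}(y+(g-u)(z^0))$. Fix $t>1$ close to $1$. By (8), we can choose successively $z^{j+1}\in G^{-1}((g-u)(z^j))$ with

$$\|z^{j+1}-z^j\|\le t(t\mu)^j\|y\|.$$

These points stay in $\mathbb B$ and converge. The graph of $G$ is closed, so the limit lies in $\Sigma(u)$. Its distance to $z$ is at most $t\|y\|/(1-t\mu)$. Let $t\to1$. ∎

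**Lemma 2.7.** *Let $\phi:\mathbb B\to X$ be $L$-Lipschitz with $\phi(z)=0$, and let $d:\mathbb B\to Y$ be $2\delta$-Lipschitz. Suppose that $z'\in\mathbb B$ and $c\|z'-z\|\le\|d(z)\|$, with $c>2\delta$. Then there is a linear operator $T:Y\to X$ of rank at most one such that*

$$(\phi-Td)(z')=0,\qquad\|T\|\le\frac L{c-2\delta}.$$

*Proof.* We have $\|d(z')\|\ge(c-2\delta)\|z'-z\|$ and $\|\phi(z')\|\le L\|z'-z\|$. If $d(z')=0$, take $T=0$. Otherwise take $Ty=y^*(y)\phi(z')/\|d(z')\|$, where $y^*$ is a norming functional of $d(z')$. ∎

*Proof of Theorem 2.2(b).* Let $\delta\le1/64$ satisfy $80N\delta\le\eta/2$. Put $J=\lceil\log_\gamma p\rceil$ and $h=\operatorname{dist}(0,\Sigma)$. It suffices to prove (14) for small $h$. All points and residuals below are $O(h)$, so the size conditions of Lemma 2.6 are met. We may assume that exactly $N$ evaluations are made.

After the $k$-th evaluation, choose $g_k$ with $\|g_k\|_s\le\delta$ that agrees with $g$ on the first $k$ evaluations. In particular $g_k(0)=g(0)$.

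A *Newton step* for $g_k$ from $z$ takes a point $z^+\in\Sigma(\ell)$ almost nearest to $z$, where $\ell$ is the linearization of $g_k$ at $z$. This is one linearized inclusion. It provides the residual

$$y^+=(g_k-\ell)(z^+)\in g_k(z^+)+P(z^+),\qquad\|y^+\|\le\delta\|z^+-z\|^\gamma.$$

If $y\in g_k(z)+P(z)$, then Lemma 2.6 with $\mu=4\delta$ gives $\|z^+-z\|\le3\|y\|$, and so $\|y^+\|\le\frac12\|y\|^\gamma$. Therefore $J$ steps displace $z$ by at most $6\|y\|$ and leave a residual of norm at most $\|y\|^p$.

At stage $1$, make $J$ Newton steps for $g_1$ from $0$. To estimate the first, take $z^*\in\Sigma$ with $\|z^*\|\le2h$. Since $\ell(0)=g(0)$, the residual $(\ell-g)(z^*)\in\ell(z^*)+P(z^*)$ has norm at most $4\delta h$. By Lemma 2.6, the first step has length $O(h)$. We thus reach $z_1=O(h)$ with a residual $y_1=O(h^p)$. Answer with the data of $\phi_1=\mathrm{id}-z_1$.

At stage $k\ge2$, put $d_k=g_k-g_{k-1}$ and

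$$y=y_{k-1}+d_k(z_{k-1})\in g_k(z_{k-1})+P(z_{k-1}).$$

Since $d_k(0)=0$, we have $y=O(h)$.

- If $\|d_k(z_{k-1})\|\le\|y_{k-1}\|$, set $z_k=z_{k-1}$, $y_k=y$ and $\phi_k=\phi_{k-1}$.
- Otherwise obtain $z_k$ and $y_k$ by $J$ Newton steps from $z_{k-1}$. Then $\|z_k-z_{k-1}\|\le12\|d_k(z_{k-1})\|$. Lemma 2.7, with $c=1/12$ and $L=2$, gives $\phi_k=\phi_{k-1}-T_kd_k$ with $\phi_k(z_k)=0$ and $\|T_k\|\le40$.

In both cases $z_k=O(h)$ and $y_k=O(h^p)$. Answer with the data of $\phi_k$. Earlier answers are preserved, because the earlier evaluations annihilate $d_k$.

For the analysis only, add a stage $N+1$ with $g_{N+1}=g$. By induction,

$$\|\phi_k-\mathrm{id}\|_s\le O(h)+80N\delta\le\eta\qquad(k\le N+1).$$

Hence (9) applies to $\phi_{N+1}$ and gives $\|\hat z-z_{N+1}\|=O(h^p)$. Finally $y_{N+1}\in G(z_{N+1})$, so $\operatorname{dist}(z_{N+1},\Sigma)=O(h^p)$ by (7). This proves (14). ∎

*Proof of Theorem 2.3.* Now let $V_k$ be the closed subspace of $H$ annihilated by the first $k$ evaluations. The interpolant $g_k$ is the orthogonal projection of $g$ onto $V_k^\perp\otimes Y$, and $g_0=0$. The differences

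$$d_k=g_k-g_{k-1}\in(V_{k-1}\ominus V_k)\otimes Y$$

are mutually orthogonal. They remain so after composition with arbitrary bounded operators $T_k:Y\to X$. Also, $g-g_k$ and $d_k$ are bounded by $\delta$ and $\delta$-Lipschitz.

Apply Lemma 2.6 with $u=0$ at a point of $\Sigma$ of norm at most $3\delta/2$. It shows that we can choose $z_0\in\Sigma(0)$ with $\|z_0\|\le3\delta$. We construct inductively points $z_k\in\Sigma(g_k)$ and operators with $\|T_k\|\le1+8\delta$ such that $z_k$ is the zero of

$$\phi_k=\mathrm{id}-z_0-\psi_k,\qquad\psi_k=\sum_{j=1}^kT_jd_j.$$

By orthogonality, these conditions imply

$$\|\psi_k\|_H\le(1+8\delta)\|g\|_H\le2\delta,\qquad\|z_k\|\le5\delta.\tag{15}$$

Since $d_k(z_{k-1})\in g_k(z_{k-1})+P(z_{k-1})$, Lemma 2.6 allows us to choose $z_k\in\Sigma(g_k)$ with

$$(1-2\delta)\|z_k-z_{k-1}\|\le\|d_k(z_{k-1})\|.$$

Lemma 2.7 then gives $T_k$ with $\|T_k\|\le(1+2\delta)/(1-4\delta)\le1+8\delta$. The simulator answers with the data of $\phi_k$, and later terms do not alter this answer.

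By orthogonality, $g_k$ and $\psi_k$ converge to limits $g_\infty$ and $\psi_\infty$; for a finite run, these are the last terms. The $z_k$ are the fixed points of the $2\delta$-contractions $z_0+\psi_k$. They therefore converge to the zero of $\mathrm{id}-z_0-\psi_\infty$, which lies in $\Sigma(g_\infty)$ because $P$ has closed graph.

For the analysis only, perform one more step with $d=g-g_\infty\in(\bigcap_kV_k)\otimes Y$. It changes no answer, preserves (15), and moves the zero into $\Sigma$. ∎

We finish by showing that finite dimension is needed in Theorem 2.1, even for linear $g$ and single-valued Lipschitz $G^{-1}$.

**Example 2.8.** Let $X=\mathbb R\times\ell_2$, $Y=\ell_2\times\ell_2$ and $b=(\delta4^{-i})_{i\ge1}$, with $\delta$ small. For a sequence of signs $\varepsilon$, let $\varepsilon x$ denote the coordinatewise product and put $t_\varepsilon=\delta\sum_i\varepsilon_ib_i$.

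By considering the first index at which two sequences differ, one sees that $\delta\varepsilon b\mapsto t_\varepsilon$ is $4/3$-Lipschitz. Extend it to a function $\tau:\ell_2\to\mathbb R$ with the same constant, and put

$$g(t,x)=(0,-\delta\varepsilon x),\qquad P(t,x)=\{x-b\}\times\tau^{-1}(t).$$

Then $P$ does not depend on $\varepsilon$, and

$$G^{-1}(y,y')=\big(\tau(y'+\delta\varepsilon(b+y)),\ b+y\big).$$

After multiplying $g$ and $P$ by $3$, conditions (6)–(8) hold with $3\delta$ in place of $\delta$. The only solution is $(t_\varepsilon,b)$.

Let $b^{(k)}$ be the truncation of $b$ after $k$ coordinates. Consider the method that requests the values at $\xi_k=(t_k,b^{(k)})$, where $t_1=0$ and $t_{k+1}$ is the first coordinate of $\xi_k-\phi(\xi_k)$. Whatever the simulator, $t_{k+1}$ depends only on $\varepsilon_1,\dots,\varepsilon_k$. Choose recursively $\varepsilon_{k+1}=1$ if $t_{k+1}\le\delta\sum_{i\le k}\varepsilon_ib_i$, and $\varepsilon_{k+1}=-1$ otherwise. Then $\omega_k=4^k|t_k-t_\varepsilon|$ satisfies $\omega_k\ge2\delta^2/3$ for all $k$.

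Suppose that this run has a shadow in $\mathcal E_\sigma(1/8)$. The Lipschitz bound gives $\omega_{k+1}\le\omega_k/2+O(1)$, so $(\omega_k)$ is bounded. The shadow is differentiable at $(t_\varepsilon,b)$, and $4^k(b^{(k)}-b)$ tends weakly to zero. Hence $\omega_{k+1}\le\omega_k/2+o(1)$, and $\omega_k\to0$. This is a contradiction.

We do not know whether Theorem 2.1 remains true with $\sigma=s$.
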